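# Minimax Rates for Random Forest Weighted Local Polynomial Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Yu and Zhu (2024) estimate a conditional Fréchet mean using the weights of an honest random forest. They give a convergence rate for the local constant estimator with infinitely many trees, and leave the rate and limit law of the local linear estimator open. We prove an error bound that holds for local polynomial fits of every degree, finitely many trees and arbitrary honest splitting rules. For the local constant estimator it replaces their variance factor $s^2\log s/n$ by $s/(kn)+1/B$, where $s$ is the subsample size, $k$ the leaf size and $B$ the number of trees. With balanced trees, which may still use the responses to choose splits, the estimator attains the minimax rate over general metric spaces. We determine this rate for every smoothness order and every growth exponent of the Fréchet function. We also prove asymptotic normality for balanced forests in every degree, and show by example that the published bias bound needs an additional hypothesis. The main tool is a self-normalized maximal inequality for incomplete U-processes of growing order.

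## 1. Introduction

Fréchet regression (Petersen and Müller, 2019) relates a response $Y$ in a metric space $(\Omega,d)$ to a predictor $X\in[0,1]^p$. Its target $m_\oplus(x)$ minimizes $M_\oplus(x,y)=E\{d^2(Y,y)\mid X=x\}$ over $y$. Qiu, Yu and Zhu (2024), cited below as QYZ, localize this criterion with random forest weights. They propose a local constant estimator (RFWLCFR) and a local linear one (RFWLLFR). For the former, with infinitely many honest, $\alpha$-regular, random-split trees, their rate theorem asserts an error of order

$$
s^{-\kappa_0/(\beta_1-1)}+\Big(\frac{s^2\log s}{n}\Big)^{1/\{2(\beta_2-1)\}},\qquad \kappa_0=\frac{\pi}{2p}\,\frac{\log(1-\alpha)}{\log\alpha}. \tag{1}
$$

Here $\pi\le 1$ and $\alpha\le0.2$ are tree parameters, and $\beta_1,\beta_2$ are growth exponents of $M_\oplus$ and of its forest-smoothed version. The bound is informative only for $s\ll\sqrt n$. When $\beta_1=\beta_2=2$, it is never better than $n^{-0.035/p}$.

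More is known for Euclidean targets. The stochastic order $\sqrt{s/n}$ appears in Wager and Athey (2018) and Athey et al. (2019). Ritzwoller and Syrgkanis (2024) and Minsker and Yao (2026) give related inequalities for U-statistics and U-processes of growing order. Friedberg et al. (2021) prove a central limit theorem for ridge-penalized local linear forests. Minimax rates are attained by Mondrian forests (Mourtada et al., 2020), by balanced forests with polynomial fits inside the leaves (Zhang et al., 2024), and by shape-regular trees (Bettinger et al., 2025).

For random objects, Zhou (2026) obtains forest rates by reserving a separate sample for estimation and conditioning on the nonnegative weights. That argument is unavailable for the forests of QYZ, where a response used for prediction in one tree determines splits in others. Schötz (2022, 2026) and Im and Kurisu (2026) study classical kernel weights. The last paper includes minimax lower bounds under quadratic growth.

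This paper makes three contributions.

First, we bound the error of the forest weighted local polynomial estimator for any honest splitting rule and finite $B$ (Theorem 3). The bound needs no ridge penalty, no condition on the weighted Gram matrix and no growth condition on the smoothed criterion. It covers all $s=o(n)$, and leaves may contain a single point.

Second, we show that balanced forests attain the rate

$$
\epsilon_n=n^{-\gamma/\{(\beta-\lambda)p+2\gamma(\beta-1)\}}, \tag{2}
$$

and that no estimator does better in general metric spaces (Theorem 7). Here $\beta$ is the growth exponent, $\gamma$ is the smoothness in $x$, and $\lambda\in[0,1]$ describes how the smoothness constant shrinks near the target. Under the Lipschitz assumption of QYZ and quadratic growth, (2) is $n^{-1/(2p+2)}$.

Third, we prove asymptotic normality around $m_\oplus(x)$ for balanced forests in every degree, including RFWLLFR (Theorem 10).

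Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

## 2. Proposed Method

### 2.1 Preliminaries

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, and fix a regular conditional distribution of $Y$ given $X$. Fix $x\in[0,1]^p$, possibly on the boundary, and write $m=m_\oplus(x)$.

All $B$ trees follow the same rule. Each receives auxiliary randomness $\xi$ and an ordered subsample of size $s$, drawn uniformly without replacement. These draws are independent across trees and independent of the data. The first $s'$ members of the subsample, where $s/3\le s'\le s$, are *prediction points*. The others are *structure points*. Let $\#(R)$ be the number of prediction points in a set $R$, and let $L$ be the leaf containing $x$, an axis-parallel box. We use three conditions on trees.

**(a) Honest.** The leaf $L$ is a function of $\xi$, the subsampled predictors and the responses of the structure points. It satisfies $k\le\#(L)\le2k-1$.

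**(b) Regular.** The tree is honest. A node is split exactly when it holds at least $2k$ prediction points, and each child receives at least a fraction $\alpha\in(0,0.2]$ of them. Given the subsample and the earlier splits, each coordinate is chosen with probability at least $\pi/p$.

**(c) Balanced.** The tree is regular, and a fresh coin is tossed at each node. With probability $\pi$ the split coordinate is drawn uniformly. Otherwise it is any coordinate along which the node is at least half as long as its longest side.

Regular trees with fixed $k$ are those of QYZ. We also let $k$ grow. In a balanced tree, both the threshold and the choice among eligible coordinates may maximize the reduction in Fréchet variance. The idea of restricting cell shapes comes from the Euclidean work cited above.

### 2.2 Local Polynomial Method

We allow leaves of diameter greater than a deterministic $h\in(0,\infty]$ to be discarded, provided that $P(\operatorname{diam}L\le h)\ge1/2$. Unless stated otherwise, $h=\infty$. One tree assigns the weights

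$$
w_i=\frac{1\{i\text{ is a prediction point},\ X_i\in L,\ \operatorname{diam}L\le h\}}{\#(L)}.
$$

A bar denotes an average over the $B$ trees, so $\bar w_i$ is the forest kernel. When $B=\infty$, the bar denotes conditional expectation given the data.

Fix a degree $\ell\ge0$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, and let $q$ be its dimension. Let $\Phi(u)\in\mathbb R^q$ list the monomials in $u-x$, starting with $1$. Define

$$
S=\sum_i w_i\Phi(X_i)\Phi(X_i)^{\top},\qquad \hat P(u)=e_1^{\top}\bar S^{+}\Phi(u),\qquad \hat R(y)=\sum_i\bar w_i\hat P(X_i)\,d^2(Y_i,y),
$$

where $\bar S^+$ is the Moore–Penrose inverse. The estimator $\hat m_\ell$ is any measurable minimizer of $\hat R$. We assume that one exists, but not that it is unique. For $h=\infty$, the cases $\ell=0$ and $\ell=1$ are RFWLCFR and RFWLLFR.

## 3. Theoretical Properties

### 3.1 Rate of Convergence

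Put $g_y(z)=d^2(z,y)-d^2(z,m)$ and $Q_y(u)=M_\oplus(u,y)-M_\oplus(u,m)$. All classes $\mathcal G$ of functions on $\Omega$ considered below are separable in the uniform norm. Let $\Gamma(\mathcal G)$ be the smallest constant such that

$$
E\sup_{g\in\mathcal G}\Big|\sum_j\varepsilon_ja_jg(z_j)\Big|^2\le\Gamma(\mathcal G)^2\sum_ja_j^2
$$

for all finite sequences $a_j\in\mathbb R$ and $z_j\in\Omega$. Here the $\varepsilon_j$ are independent uniform signs. We assume the following.

**(B1)** $\Omega$ is bounded and separable, and $X$ has a density $f$ on $[0,1]^p$ with $0<f_{\min}\le f\le f_{\max}$.

**(B2)** For some $\beta>1$ and $c_0>0$, we have $Q_y(x)\ge c_0\,d(y,m)^\beta$ for all $y$.

**(B3)** There are $\gamma>0$, $\lambda\in[0,1]$ and $K$ such that each $y$ admits $T_y\in\mathcal P$ with
$$|Q_y(u)-T_y(u)|\le K\|u-x\|^\gamma d(y,m)^\lambda\quad\text{for all }u\in[0,1]^p.$$

**(B4)** $\Gamma(\{g_y:d(y,m)\le\delta\})\le\Gamma_0\delta$ for all $\delta>0$.

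In a bounded space, (B2) follows from (A4) and (A6) of QYZ, with $\beta=\beta_1$. Their assumption (A8) is not used.

Their assumption (A5) says that $M_\oplus(\cdot,y)$ is Lipschitz uniformly in $y$. It gives (B3) with $\gamma=1$ and $\lambda=0$. Since $|g_y|\le2\operatorname{diam}(\Omega)d(y,m)$, we obtain $\lambda=1$ when the conditional law of $Y$ is Hölder smooth in total variation. In a Hilbert space, Hölder smoothness of $E(Y\mid X=u)$ suffices for $\lambda=1$.

Condition (B4) takes the place of their forest-dependent covering condition (A7). We do not claim that either implies the other, but (B4) depends only on $(\Omega,d,m)$ and is easy to check. By Dudley's inequality, it holds if the covering numbers of the balls $B_\delta(m)$ satisfy

$$
\sup_{\delta>0}\int_0^1\sqrt{1+\log\mathcal N(t\delta,B_\delta(m),d)}\,dt<\infty. \tag{3}
$$

This covers bounded subsets of complete finite-dimensional Riemannian manifolds. Condition (B4) also holds in every bounded subset of a Hilbert space, with $\Gamma_0=3\operatorname{diam}(\Omega)$, because there $g_y(z)=\|y-m\|^2-2\langle z-m,y-m\rangle$. Bounded subsets of all the response spaces in QYZ are therefore included.

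Define $\|P\|_w^2=\sum_i\bar w_iP(X_i)^2$ and

$$
\frac1N=\frac{s}{kn}+\frac1B,\qquad 
\Lambda=\begin{cases}1,&k\ge\log^2s,\\ (\log s)^{\ell(p-1)},&\text{otherwise.}\end{cases}
$$

In particular, $\Lambda=1$ when $\ell=0$. Our first lemma shows that the polynomial fit is stable at $x$, however ill-conditioned $\bar S$ may be.

**Lemma 1.** *Assume (B1) and honest trees. For each $\eta\in(0,1)$ there is $C=C(\eta,p,\ell,f_{\min},f_{\max})$ with the following property. If $\min(s,n/s,B)\ge C$, then with probability at least $1-\eta$,*
$$|P(x)|\le C\Lambda\|P\|_w\quad\text{for all }P\in\mathcal P.$$

The second lemma controls the noise in the same random seminorm. Write $\Delta_i(g)=g(Y_i)-E\{g(Y_i)\mid X_i\}$.

**Lemma 2.** *Assume honest trees. For each $\eta\in(0,1)$ there is $C=C(\eta,q)$ such that, for any fixed class $\mathcal G$, with probability at least $1-\eta$,*
$$
\Big|\sum_i\bar w_iP(X_i)\Delta_i(g)\Big|\le\frac{C\,\Gamma(\mathcal G)}{\sqrt N}\,\|P\|_w\quad\text{for all }P\in\mathcal P,\ g\in\mathcal G.
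$$

Let $D=\operatorname{diam}(L)1\{\operatorname{diam}L\le h\}$. Put $b_n=ED^\gamma$ if $\ell=0$, and $b_n=(ED^{2\gamma})^{1/2}$ if $\ell\ge1$. The two lemmas give the main bound.

**Theorem 3.** *Assume (B1)–(B4) and honest trees. For each $\eta\in(0,1)$ there is $C$, depending only on $\eta,p,\ell$ and the constants in (B1)–(B4), with the following property. If $\min(s,n/s,B)\ge C$, then with probability at least $1-\eta$,*
$$
d(\hat m_\ell,m)\le C\Big\{(\Lambda b_n)^{1/(\beta-\lambda)}+(\Lambda^2/N)^{1/\{2(\beta-1)\}}\Big\}.
$$

The splitting rule enters only through $b_n$. To evaluate it, set

$$
k'=\max(k,\log^2s),\qquad \kappa(t)=\frac{\log[1-(\pi/p)\{1-(1-\alpha)^t\}]}{\log\alpha}.
$$

**Lemma 4.** *Assume (B1) and fix $t>0$.*

*(i) For regular trees and continuous $f$, we have $E(\operatorname{diam}L)^t=O\{(k'/s)^\kappa\}$ for every $\kappa<\kappa(t)$.*

*(ii) There is $\pi_0=\pi_0(t,p,\alpha,f_{\max}/f_{\min})>0$ such that balanced trees with fixed $\pi\le\pi_0$ satisfy $E(\operatorname{diam}L)^t=O\{(k'/s)^{t/p}\}$, uniformly over densities obeying (B1).*

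Part (i) is a moment version of the argument for Lemma 2 of Wager and Athey (2018). We do not claim that its exponent is optimal. For the trees of QYZ it has the following consequence.

**Corollary 5.** *Assume (B1)–(B4), continuous $f$, regular trees with fixed $k$, and $\min(s,n/s,B)\to\infty$. Then*
$$
d(\hat m_\ell,m)=O_p\bigg(s^{-\kappa/(\beta-\lambda)}+\Big\{\Lambda^2\Big(\frac sn+\frac1B\Big)\Big\}^{1/\{2(\beta-1)\}}\bigg)
$$
*for every $\kappa<\kappa(\gamma)$ if $\ell=0$, and for every $\kappa<\kappa(2\gamma)/2$ if $\ell\ge1$. If leaves are discarded at $h=s^{-\rho}$ with $0<\rho<2\kappa_0$, the bound holds for every $\kappa<\gamma\rho$.*

**Remark 6.** Take $\ell=0$, $\gamma=1$ and $\beta_1=\beta_2=\beta$, and optimize over $s$. Then (1) and Corollary 5 with $B\ge n/s$ give rates $n^{-1/a+o(1)}$ with, respectively,
$$
a=2(\beta-1)+\frac{2(\beta-1)}{\kappa_0}\qquad\text{and}\qquad a=2(\beta-1)+\frac{\beta-\lambda}{\kappa(1)}.
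$$
We have $\kappa(1)/\kappa_0\ge2\alpha/\log\{1/(1-\alpha)\}>1.79$. The new rate is therefore polynomially faster for all $\beta>1$ when $\lambda=1$, and for all $\beta\ge1.4$ under (A5) alone. Proposition 9 shows that (1) can fail when $\beta$ is close to $1$.

Also $\kappa(4)/2>\kappa(1)$, so RFWLLFR improves on this rate when $\gamma=2$. If large leaves are discarded and $\beta=2$, the exponent of $n$ tends to $-1/2$ as $\gamma\to\infty$, for every regular splitting rule.

### 3.2 Minimax Optimality

**Theorem 7.** *Fix $\beta>1$, $\gamma>0$, $\lambda\in[0,1]$ and $\ell\ge 0$, and define $\epsilon_n$ by (2).*

*(i) Use balanced trees with sufficiently small fixed $\pi$, and let*
$$k\ge\log^2s,\qquad s/n\to0,\qquad k/s\asymp\epsilon_n^{(\beta-\lambda)p/\gamma},\qquad B\ge kn/s.$$
*Then $d(\hat m_\ell,m)=O_p(\epsilon_n)$, uniformly over all spaces and distributions satisfying (B1)–(B4) with given constants. If $k$ is fixed instead, the same holds up to a power of $\log n$.*

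*(ii) There are a compact metric space $\Omega_\beta$ and $c>0$ with the following property. For all large $n$ and every estimator $\check m$, some distribution satisfies*
$$P\{d(\check m,m)\ge c\,\epsilon_n\}\ge1/4.$$
*This distribution has uniform $X$ and obeys (B1)–(B4) with $c_0=3^{-\beta}$, $K=4$ and an absolute constant $\Gamma_0$.*

**Remark 8.** The choice $k=\lceil\log^2n\rceil$ is always admissible in (i). For real responses, $\beta=2$ and $\lambda=1$, and (2) is the classical rate $n^{-\gamma/(2\gamma+p)}$. For $\beta=2$ and $\lambda=0$ it is $n^{-\gamma/(2\gamma+2p)}$. Thus, in a general metric space, assuming only uniform smoothness of $M_\oplus(\cdot,y)$ doubles the effective dimension.

The bias argument in QYZ passes from a uniform bound on the smoothing error to a bound on its increments proportional to $d(y,m)$. This step needs $\lambda=1$, which (A5) does not supply. Their conclusion can fail without it.

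**Proposition 9.** *There is a distribution satisfying (A1), (A2), (A5)–(A8) and the population conditions in (A4) of QYZ, with $p=1$, $\beta_1=1.05$ and $\beta_2=2$, for which the following holds. Use infinitely many median-split trees with $k=1$ and $s=\lfloor n^{1/5}\rfloor$. With probability tending to one, every minimizer $\hat m_0$ satisfies $d(\hat m_0,m)\ge c/s$. In contrast, (1) with $\alpha=0.2$ and $\pi=1$ is $o(1/s)$.*

### 3.3 Asymptotic Normality

As in Bhattacharya and Lin (2017) and QYZ, we express the limit in a chart.

**(B5)** There is a bi-Lipschitz map $\varphi$ from a neighborhood of $m$ onto a Euclidean open ball centered at $\varphi(m)=0$, with these properties.

- For $z$ in a set $\Omega_0$ carrying all conditional laws of $Y$, the maps $v\mapsto d^2(z,\varphi^{-1}(v))$ have uniformly Lipschitz gradients.
- If $\dot g(z)$ denotes the gradient at $0$, then $\Sigma(u)=\operatorname{Var}\{\dot g(Y)\mid X=u\}$ is continuous at $x$.
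- For a symmetric matrix $W$, we have $Q_{\varphi^{-1}(v)}(x)=v^{\top}Wv/2+o(\|v\|^2)$.

**Theorem 10.** *Assume (B1)–(B5) with $\beta=2$ and $\lambda=1$. Use balanced trees with sufficiently small fixed $\pi$, and let*
$$k\ge\log^2s,\qquad s/n\to0,\qquad n(k/s)^{1+2\gamma/p}\to0,\qquad B\ge kn/s.$$
*Then $\hat\sigma^2=\sum_i\bar w_i^2\hat P(X_i)^2$ has exact order $s/(kn)$ in probability, and*
$$
\hat\sigma^{-1}\{\varphi(\hat m_\ell)-\varphi(m)\}\ \xrightarrow{d}\ \mathcal N\big(0,\,W^{-1}\Sigma(x)W^{-1}\big).
$$

Unlike the limit theorem of QYZ, this result assumes neither convexity of the loss in the chart nor a lower bound on the variance of the Hájek projection. With $k=\lceil\log^2n\rceil$, it permits $s\asymp n^a$ for any $p/(p+2\gamma)<a<1$.

## 4. Discussion

Forest weights support polynomial fits of any degree without regularization, and with balanced trees they attain the minimax rate. The lower bound concerns the worst case over response spaces, so a particular space may allow faster rates. Theorems 7(i) and 10 require balanced trees; for other honest rules we prove only the upper bounds of Section 3.1.

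Our results do not include the entropy-free bounds for local constant kernel estimators in curved spaces due to Schötz (2026) and Im and Kurisu (2026). We also leave open whether the factor $\Lambda$ is necessary for small leaves, and whether the forest adapts to irrelevant predictors.

## Appendix A. Proofs

### A.1 Some Preparation

Constants $c,C>0$ may change from line to line. Let $\mu$ be the law of $X$, and put

$$
J=\lfloor n/s\rfloor,\qquad r=(s/n+1/B)^{-1},\qquad \nu(A)=E\sum_iw_i1\{X_i\in A\}.
$$

Then $J\ge n/(2s)$ and $kr\ge N$, and $\nu$ has mass at least $1/2$.

The *design* of a tree consists of $\xi$, its predictors and its structure responses. Given the design, the weights are fixed, with $0\le w_i\le1/k$ and $\sum_iw_i\le1$. The prediction responses are then independent, each with its conditional law given $X_i$.

**Lemma 11.** *Let $H$ be a bounded, countably indexed process computed from one tree and its subsample. Let $H_1,\dots,H_B$ be its values in the forest, and let $H_1',\dots,H_J'$ be independent copies of $H$. In the supremum norm,*
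$$
E\|\bar H-EH\|\le E\Big\|\frac1J\sum_{j\le J}(H'_j-EH)\Big\|+2E\Big\|\frac1B\sum_{j\le B}\varepsilon_jH_j\Big\|. \tag{4}
$$
*The last term is absent if $B=\infty$. For $H$ with values in a Euclidean space,*
$$E\|\bar H-EH\|^2\le2E\|H\|^2/r. \tag{5}$$

*Proof.* Let $H^*$ be the conditional mean of $\bar H$ given the data. Following Hoeffding (1963), permute the data at random and grow trees on $J$ disjoint blocks of size $s$. These trees are independent, and their average has conditional mean $H^*$. By Jensen's inequality, $E\|H^*-EH\|$ is at most the first term in (4). Given the data, the $H_j$ are i.i.d. with mean $H^*$, so symmetrization gives the second term.

In the Euclidean case, $\bar H-H^*$ and $H^*-EH$ are orthogonal. Their second moments are at most $E\|H\|^2/B$ and $E\|H\|^2/J$. ∎

We will combine (4) with the following *sampling device*. From each tree that is not discarded, draw one index independently with probabilities $w_i$. A sum $\sum_iw_ia_i$ is the conditional mean of the sampled term. By Jensen's inequality, a Rademacher average of such sums is at most the Rademacher average of the sampled terms.

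The next lemma is an elementary inequality of Remez type.

**Lemma 12.** *Let $\ell\ge1$, and let $V$ be a bounded Borel set that is star-shaped about $x$. If $P\in\mathcal P$ and $P(x)=1$, then for all $t>0$,*
$$\operatorname{Vol}(V\cap\{|P|\le t\})\le4\ell p\,t^{1/\ell}\operatorname{Vol}(V).$$

*Proof.* We may assume $t^{1/\ell}\le1/2$. Consider a ray from $x$ that meets $V$ in a segment of length $R$. At distance $\varrho$ along the ray, $P=\prod_j(1-\varrho/z_j)$, with at most $\ell$ complex roots $z_j$. If $|P|\le t$ and $\varrho\le R$, then $|\varrho-z_j|\le t^{1/\ell}|z_j|$ for some $j$, which forces $|z_j|\le2R$.

Such $\varrho$ therefore have Lebesgue measure at most $4\ell t^{1/\ell}R$. Their measure under $\varrho^{p-1}d\varrho$ is at most $4\ell p\,t^{1/\ell}\cdot R^p/p$. Integrate over directions. ∎

Finally, we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For a VC class of sets and any $A_0,\eta_0>0$, there is $C$ such that, with probability at least $1-s^{-A_0}$,

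$$
|\#(R)-s'\mu(R)|\le\eta_0s'\mu(R)+C\log s\quad\text{for all }R\text{ in the class}. \tag{6}
$$

Boxes, the sets $\{|P|\le t\}$ with $P\in\mathcal P$, and their pairwise intersections form VC classes.

### A.2 Proofs of Results in Section 3.1

**Proof of Lemma 1.** For $\ell=0$, apply (5) to $H=\sum_iw_i$. For $\ell\ge1$ we use the small-ball method of Koltchinskii and Mendelson (2015). Let $P(x)=1$ and $A=\{|P|\le t\}$. We claim that $\nu(A)\le1/4$ for $t=c/\Lambda$, with $c$ independent of $P$.

Suppose first that $k\ge\log^2s$. On the event (6) with $\eta_0=1/2$ and $A_0=1$,
$$
\frac{\#(L\cap A)}{\#(L)}\le3\,\frac{\mu(L\cap A)}{\mu(L)}+\frac{C\log s}{k}.
$$
Lemma 12 with $V=L$ gives $\nu(A)\le Ct^{1/\ell}+C/\log s$, which proves the claim in this case.

For general $k$ we use the potential nearest neighbors of Lin and Jeon (2006). If a prediction point at $u$ has positive weight, then the box spanned by $x$ and $u$ lies in $L$. That box thus contains at most $2k$ other prediction points. Writing $v(u)=\prod_j|u_j-x_j|$, we get
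$$
\nu(A)\le\frac{s'f_{\max}}k\int_{A\cap[0,1]^p}\chi(u)\,du,\qquad \chi(u)=P\{\operatorname{Bin}(s'-1,f_{\min}v(u))\le2k\}.
$$
The superlevel sets of $\chi$ in $[0,1]^p$ are star-shaped about $x$. Applying Lemma 12 to each of them gives $\int_A\chi\le Ct^{1/\ell}\int\chi$.

Put $v_0=8k/\{f_{\min}(s'-1)\}$. Chernoff's bound gives $\chi(u)\le\exp\{1-v(u)/v_0\}$. Also,
$$\operatorname{Vol}\{u\in[0,1]^p:v(u)\le a\}\le Ca\{1+\log_+(1/a)\}^{p-1}.$$
Summing over dyadic ranges of $v$ yields $\int\chi\le Cv_0\log^{p-1}s$. Hence $\nu(A)\le Ct^{1/\ell}\log^{p-1}s$, and the claim follows.

Now apply (4) to $H(A)=\sum_iw_i1\{X_i\notin A\}$, letting $P$ range over polynomials in $u-x$ with rational coefficients and constant term $1$. Symmetrize the first term, and use the sampling device in both terms. The Rademacher average of a VC class on $j$ points is $O(j^{-1/2})$, so $E\|\bar H-EH\|\le Cr^{-1/2}$.

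Since $EH(A)\ge1/4$, for large $r$ we have $\bar H(A)\ge1/8$ for all these $P$ with probability at least $1-\eta$. On that event $\|P\|_w^2\ge t^2/8$. Continuity and homogeneity extend the conclusion to all of $\mathcal P$. ∎

**Proof of Lemma 2.** Write $\Gamma=\Gamma(\mathcal G)$ and $v(g)=\sum_iw_i\Phi(X_i)\Delta_i(g)$. For $P=\theta^{\top}\Phi$, we must bound $\theta^{\top}\bar v(g)$ in terms of $\|P\|_w^2=\theta^{\top}\bar S\theta$. Rare large leaves can make $ES$ much larger than $\bar S$, so we normalize by a different matrix.

*Step 1: an unnormalized bound.* Let $a_i$ be bounded functions of the design. Put $H(g)=\sum_iw_ia_i\Delta_i(g)$ and $a^2=E\sum_iw_ia_i^2$. By honesty, $EH=0$.

In the first term of (4), condition on all $J$ designs and symmetrize the individual responses. Since $w_i^2\le w_i/k$, this term is at most $2\Gamma a/\sqrt{kJ}$.

In the second term, use the sampling device. The part involving $g(Y_i)$ is bounded by the definition of $\Gamma$. By Jensen's inequality, the part involving $E\{g(Y_i)\mid X_i\}$ obeys the same bound. The second term is thus at most $4\Gamma a/\sqrt B$. Altogether,
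$$E\sup_g|\bar H(g)|\le7\Gamma a/\sqrt N. \tag{7}$$

*Step 2: the normalizing matrix.* Fix $\zeta>0$ and put $t=\eta r/(24q)$. Consider a regularized form of the scatter equation of Maronna (1976):
$$
G=\zeta I+E\frac{S}{1+\operatorname{tr}(G^{-1}S)/t}. \tag{8}
$$
On positive definite matrices, the right side is continuous and increasing in the Loewner order. It lies between $\zeta I$ and $\zeta I+ES$. Its iterates from $\zeta I$ therefore increase to a solution $G$.

Let $\tau=\operatorname{tr}(G^{-1}S)$. Multiplying (8) by $G^{-1}$ and taking traces gives $E\{\tau/(1+\tau/t)\}\le q$. Hence
$$
E[\tau1\{\tau\le t\}]\le2q,\qquad P(\tau>t)\le2q/t. \tag{9}
$$

The matrix $A=G^{-1/2}SG^{-1/2}/(1+\tau/t)$ satisfies $\|A\|_F\le\operatorname{tr}A\le t$, so $E\|A\|_F^2\le tq$. By (5), $\|\bar A-EA\|_F\le1/2$ outside an event of probability at most $8tq/r=\eta/3$. Since $EA=I-\zeta G^{-1}$, outside that event we have
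$$
\bar S+\zeta I\succeq G^{1/2}(\bar A+\zeta G^{-1})G^{1/2}\succeq G/2. \tag{10}
$$

*Step 3: trees with $\tau\le t$.* Let $v_1=v1\{\tau\le t\}$. Apply (7) to each coordinate of $G^{-1/2}v_1$. By (9), $a^2\le2q$ in each case, so
$$E\sup_g\|G^{-1/2}\bar v_1(g)\|\le C\Gamma/\sqrt N.$$
Markov's inequality and (10) show that, with probability at least $1-2\eta/3$,
$$
|\theta^{\top}\bar v_1(g)|\le C\Gamma N^{-1/2}(\theta^{\top}\bar S\theta+\zeta\|\theta\|^2)^{1/2}\quad\text{for all }\theta,g. \tag{11}
$$

*Step 4: trees with $\tau>t$.* Given the design, choose $P_1,\dots,P_{q'}$, with $q'\le q$, forming an orthonormal basis of $\mathcal P$ in $L^2(\sum_iw_i\delta_{X_i})$. Put
$$U^2=\sum_j\sup_g\Big|\sum_iw_iP_j(X_i)\Delta_i(g)\Big|^2.$$
Then $|\theta^{\top}v(g)|\le U(\theta^{\top}S\theta)^{1/2}$. Symmetrization gives $E(U^2\mid\text{design})\le4q\Gamma^2/k$.

Let $v_2=v-v_1$. The Cauchy–Schwarz inequality over trees gives
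$$
|\theta^{\top}\bar v_2(g)|^2\le\overline{U^21\{\tau>t\}}\ \theta^{\top}\bar S\theta .
$$
Since $\tau$ is a function of the design, (9) bounds the mean of the first factor by $8q^2\Gamma^2/(kt)\le C\Gamma^2/N$. By Markov's inequality, (11) holds with $\bar v$ in place of $\bar v_1$ with probability at least $1-\eta$.

The constant $C$ does not depend on $\zeta$, and the events on which this last inequality holds decrease as $\zeta\downarrow0$. Their intersection has probability at least $1-\eta$, which proves the lemma. ∎

**Proof of Theorem 3.** We intersect three events, each of probability at least $1-\eta/3$.

On the event of Lemma 1, $e_1$ is orthogonal to the kernel of $\bar S$, so it lies in the range of $\bar S$. Therefore
$$\sum_i\bar w_i\hat P(X_i)P(X_i)=P(x)\quad\text{for all }P\in\mathcal P.$$
Taking $P=\hat P$ gives $\|\hat P\|_w^2=\hat P(x)\le C\Lambda\|\hat P\|_w$, so $\|\hat P\|_w\le C\Lambda$. Since $T_y(x)=Q_y(x)$,
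$$
\hat R(y)-\hat R(m)=Q_y(x)+\sum_i\bar w_i\hat P(X_i)(Q_y-T_y)(X_i)+\sum_i\bar w_i\hat P(X_i)\Delta_i(g_y). \tag{12}
$$

For every $t>0$ we have $E\sum_i\bar w_i\|X_i-x\|^t\le ED^t$. If $\ell=0$, then $\hat P$ is a bounded constant, and we take $t=\gamma$. If $\ell\ge1$, we apply Cauchy–Schwarz and take $t=2\gamma$. By (B3) and Markov's inequality, on a second event the middle term of (12) has modulus at most $C\Lambda b_nd(y,m)^\lambda$ for all $y$.

For deterministic $\delta>0$, let $\mathcal G=\{g_y/d(y,m)^\beta:d(y,m)>\delta\}$. We use the standard dyadic peeling (van der Vaart and Wellner, 1996, Section 3.2). Applying (B4) to the shells $2^{j-1}\delta<d(y,m)\le2^j\delta$ gives
$$
\Gamma(\mathcal G)\le\sum_{j\ge1}\frac{\Gamma_02^j\delta}{(2^{j-1}\delta)^\beta}\le C\delta^{1-\beta}.
$$
On the third event, supplied by Lemma 2, every $y$ with $d(y,m)>\delta$ satisfies
$$
\frac{\hat R(y)-\hat R(m)}{d(y,m)^\beta}\ge c_0-C\Lambda b_n\delta^{\lambda-\beta}-C\Lambda N^{-1/2}\delta^{1-\beta}.
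$$
Take $\delta$ to be the bound in the theorem, with a sufficiently large constant. The right side is then positive, so no such $y$ minimizes $\hat R$. ∎

**Proof of Lemma 4.** We may assume that $s$ is large and $s'\ge2k'$. Condition on a subsample satisfying (6) for boxes, with $\eta_0\le1/6$. Choose $A_0$ so large that the remaining subsamples contribute negligibly.

When a node with at least $2k'$ prediction points is split, each child has at least a fraction $\alpha(1-3\eta_0)$ of its $\mu$-mass. Each child therefore keeps at least a fraction
$$\alpha(1-3\eta_0)\inf f/\sup f \tag{13}$$
of the side being split, where the extrema are taken over the node. In particular, the fraction kept lies in $[a,1-a]$, with $a=\alpha f_{\min}/(2f_{\max})$. From now on we follow the path from the root to $L$.

*(i)* Fix $\alpha'\in(0,\alpha)$. By uniform continuity of $f$, we can choose $\eta_0$ and $j_0$ so that (13) exceeds $\alpha'$ once every coordinate has been split $j_0$ times. Let $\sigma$ be the depth at which this first happens.

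All nodes down to depth $T_0=\lfloor\log(s'/2k')/\log(1/\alpha)\rfloor$ have at least $2k'$ prediction points. Put $z=1-(\pi/p)\{1-(1-\alpha')^t\}$ and choose $z_0\in(1-\pi/p,z)$. For $i\le T_0$,
$$P(\sigma>i)\le p\,P\{\operatorname{Bin}(i,\pi/p)<j_0\}\le Cz_0^i.$$
After depth $\sigma$, each split multiplies the $t$-th power of a given side by a factor with conditional mean at most $z$. Hence
$$
E(\operatorname{diam}L)^t\le C\sum_{i\le T_0}z_0^iz^{T_0-i}\le Cz^{T_0}\le C(k'/s)^{\log z/\log\alpha}.
$$
The exponent tends to $\kappa(t)$ as $\alpha'\uparrow\alpha$.

*(ii)* Let $n_i$ be the number of prediction points at depth $i$, and let $l_i$ be the longest side there. Let $T$ be the first depth with $n_T<2k'$. By (6), the node at depth $T$ has volume at most $Ck'/s$. If $\mathcal A$ is the ratio of its longest side to its shortest, then $\operatorname{diam}L\le C\mathcal A(k'/s)^{1/p}$. It suffices to bound $E\mathcal A^t$.

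Call a split *random* if the coin prescribes a uniform coordinate, and *guided* otherwise. Choose $j_0$ with $(1-a)^{j_0-1}\le1/4$. Among any $pj_0$ guided splits, some coordinate is used $j_0$ times. Just before the last of these uses, its side is at most a quarter of the initial longest side, and at least half of the current longest side. So the longest side halves within every $pj_0$ guided splits.

Fix a coordinate. Let its last guided split up to depth $T$ be the $i$-th split, with $i=0$ if there is none. Its side at depth $i$ is at least $al_i/2$, and afterwards only random splits shorten it. Put $\rho_j=1/a$ if split $j$ is random, and $\rho_j=2^{-1/(pj_0)}$ if it is guided. Then
$$\mathcal A\le\frac4a\max_{i\le T}\prod_{j=i+1}^T\rho_j.$$

Extend the coins to an infinite i.i.d. sequence, and choose $\pi_0$ so that $z=E\rho_1^t<1$ for $\pi\le\pi_0$. For $i<T$, let $d_i=\log(n_i/2k')/\log(1/\alpha)$. Regularity gives
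$$T-i\ge d_i\ge(T-1-i)\log(1-\alpha)/\log\alpha.$$
Both $d_i$ and the event $\{i<T\}$ are determined by the first $i$ splits. Therefore
$$
E\mathcal A^t\le C+CE\sum_{i<T}\sum_{j'\ge d_i}\prod_{j=i+1}^{i+j'}\rho_j^t\le C+\frac{C}{1-z}E\sum_{i<T}z^{d_i}\le C.\qquad∎
$$

**Proof of Corollary 5.** Insert Lemma 4(i) into Theorem 3. Logarithmic factors in the bias are absorbed by the strict inequality on $\kappa$.

For the last statement, note that $\kappa(t)/t\to2\kappa_0$ as $t\downarrow0$. Markov's inequality with small $t$ gives $P(\operatorname{diam}L>s^{-\rho})\to0$. Thus $h=s^{-\rho}$ is admissible, and $b_n\le h^\gamma$. ∎

### A.3 Proofs of Results in Section 3.2

**Proof of Theorem 7.** *(i)* Here $\Lambda=1$ and $N\asymp kn/s\asymp\epsilon_n^{-2(\beta-1)}$. Lemma 4(ii) with $t=2\gamma$ gives $b_n\le C(k/s)^{\gamma/p}\le C\epsilon_n^{\beta-\lambda}$. Now apply Theorem 3. For fixed $k$, both $\Lambda$ and $k'/k$ are at most powers of $\log n$.

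*(ii)* Let $\Omega_\beta$ be the disjoint union of four intervals: $[0,1]$, and $[-1,1]\times\{j\}$ for $j=1,2,3$. Each interval carries its usual distance. Points in different copies of $[-1,1]$ are at distance $3$. For $t\in[0,1]$, set
$$
d^2\big(t,(z,j)\big)=4+\frac{t^\beta}{2\beta}-\frac12\operatorname{sgn}(z)\min(t,|z|).
$$
Distances between different intervals lie in $[\sqrt3,3]$ and are $1$-Lipschitz in each endpoint. Since $3\le2\sqrt3$, the triangle inequality holds. The space is compact. Every ball of radius $\delta$ is covered by $C/t$ balls of radius $t\delta$ for $0<t\le1$, so (3) and (B4) hold.

Let $X$ be uniform and $Y=(Z,I)$, where $I$ is uniform on $\{1,2,3\}$ and independent of $(X,Z)$. Then
$$
\begin{aligned}
M_\oplus(u,t)&=4+t^\beta/(2\beta)-\tfrac12E\{\operatorname{sgn}(Z)\min(t,|Z|)\mid X=u\},\\
M_\oplus(u,(z,j))&=6+\tfrac13E\{(Z-z)^2\mid X=u\}.
\end{aligned} \tag{14}
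$$
Thus $m\in[0,1]$, and $Q_y(x)\ge2\ge3^{-\beta}d(y,m)^\beta$ for all $y\notin[0,1]$.

For small $\delta$, let $Z=\pm\delta$ with $E(Z\mid X=u)=\delta\chi(u)$. Under $P_0$, take $\chi=0$. Under $P_1$, take
$$\chi(u)=2\delta^{\beta-1}\psi\{(u-x)/h_0\},\qquad h_0^\gamma=\delta^{\beta-\lambda}.$$
Here $\psi$ is smooth with values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$.

Under $P_0$ we have $m=0$ and $Q_t(x)=t^\beta/(2\beta)\ge3^{-\beta}t^\beta$. Condition (B3) is trivial.

Under $P_1$, the derivative of $M_\oplus(x,\cdot)$ on $(0,\delta)$ is at most $-\delta^{\beta-1}/2$. For $t>\delta$,
$$M_\oplus(x,t)-M_\oplus(x,\delta)=(t^\beta-\delta^\beta)/(2\beta)\ge(t-\delta)^\beta/(2\beta).$$
So $m=\delta$, and (B2) holds with $c_0=3^{-\beta}$.

By (14), $Q_y(u)-Q_y(x)=\{\chi(u)-\chi(x)\}e(y)$, where $e(t)=(\delta-t)_+/2$ and $e((z,j))=\delta/2-2z\delta/3$. In both cases,
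$$|e(y)|\le2\min\{\delta,d(y,m)\}\le2\delta^{1-\lambda}d(y,m)^\lambda.$$
Also $|\chi(u)-\chi(x)|\le2\delta^{\beta-1}(\|u-x\|/h_0)^\gamma$. Hence (B3) holds with constant $T_y$ and $K=4$.

The Kullback–Leibler divergence of $P_1^{\otimes n}$ from $P_0^{\otimes n}$ is at most
$$nE\chi(X)^2\le4^{p+1}n\,\delta^{2(\beta-1)+(\beta-\lambda)p/\gamma}.$$
This is at most $1/2$ for $\delta=2c\epsilon_n$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The two targets are $\delta$ apart, so under one of the two laws $d(\check m,m)\ge\delta/2$ with probability at least $1/4$. ∎

**Proof of Proposition 9.** Use $\Omega_\beta$ with $\beta=1.05$. Take $x=0$, uniform $X$, and $Y=(Z,I)$ as above. Let $V=|Z|$ be independent of $X$, with $P(V\le v)=v^{\beta-1}$ on $[0,1]$, and let
$$E\{\operatorname{sgn}Z\mid X=u,V=v\}=\chi(u,v)=\tfrac12\min(1,u/v^\beta)^2.$$
The trees ignore the responses, have $s'=s$, and split at sample medians until the leaves are singletons. They meet all the tree conditions of QYZ.

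We check the assumptions on the distribution.

- The density of $X$ given $Y$ is proportional to $1\pm\chi(u,v)$. It is continuous and at most $3$, and (A2) follows by dominated convergence.
- We have $E\{V|\partial_u\chi(u,V)|\}=u(\beta-1)\int_{u^{1/\beta}}^1v^{-1-\beta}dv\le1$. By (14), (A5) holds.
- Since $\chi(0,v)=0$, we have $m=0$ and $\beta_1=\beta$.
- The smoothed criterion $\tilde R=E\hat R$ is at least $6$ outside $[0,1]$. On $[0,1]$ it is $t^\beta/(2\beta)$ plus a convex function, so it is strongly convex uniformly in $n$. This gives (A8) with $\beta_2=2$, and completes the population conditions in (A4).
- With the envelope $6\delta$, the pseudometrics in (A7) are at most $d(y_1,y_2)/\delta$, so (A7) holds.

Here $\nu$ is the law of the minimum of $s$ uniform variables, so $\nu([1/s,1])\ge1/4$. Put $v_0=s^{-1/\beta}$. Then $\chi(u,v)=1/2$ for $u\ge1/s$ and $v\le v_0$. Choose $t$ with $t^{\beta-1}=v_0^{\beta-1}/17$. By (14),
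$$
\tilde R(t)-\tilde R(0)\le\frac{t^\beta}2-\frac t{16}\big(v_0^{\beta-1}-t^{\beta-1}\big)=-\frac{t^\beta}2=-\frac{c_1}s
$$
for a constant $c_1>0$.

By (5), $\hat R(t)-\hat R(0)$ has standard deviation $O(\sqrt{s/n})=o(1/s)$. So $\min\hat R\le\hat R(0)-c_1/(2s)$ with probability tending to one. Since $\hat R$ is $6$-Lipschitz, every minimizer is then at distance at least $c_1/(12s)$ from $0$.

Finally, $\kappa_0>0.069>\beta-1$ and $(s^2\log s/n)^{1/2}=o(1/s)$. Hence (1) is $o(1/s)$. ∎

### A.4 Proof of the Result in Section 3.3

**Proof of Theorem 10.** Let $h_n=(k/s)^{1/p}$. Then $h_n\to0$, $k\to\infty$, $N\asymp nh_n^p$ and $h_n^\gamma=o(N^{-1/2})$. In this proof, $\Phi$ lists the monomials in $(u-x)/h_n$. This rescaling does not change $\hat P$ when $\bar S$ is invertible.

*Step 1: the Gram matrix.* Lemma 4(ii) with $t=\max(4\ell,2\gamma,1)$ gives
$$
b_n\le Ch_n^\gamma,\qquad \int\|\Phi\|^4d\nu\le C,\qquad\int\|u-x\|\,d\nu\le Ch_n. \tag{15}
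$$
The density of $\nu$ with respect to $\mu$ is $\omega(u)=nE(\bar w_1\mid X_1=u)\le s/k$. In the rescaled coordinates, $\nu$ therefore has Lebesgue density at most $f_{\max}$, and gives mass at least $1/2$ to a fixed ball.

A polynomial with unit coefficient vector has modulus at least $c$ at some point of that ball. Lemma 12, centered at this point, shows that its modulus exceeds a positive constant on a set of $\nu$-mass at least $1/4$. Thus $ES\succeq cI$. (For $\ell=0$, $ES=1$.)

By (5) and (15), $\bar S-ES=o_p(1)$. The coefficients of $\hat P$ therefore differ by $o_p(1)$ from the bounded coefficients of $P_n=e_1^{\top}(ES)^{-1}\Phi$. Note that $\int P_n\,d\nu=1$.

*Step 2: the linear term.* Let $\Delta_i=\Delta_i(\dot g)$, which is bounded, and put $\Xi=\sum_i\bar w_i\hat P(X_i)\Delta_i$. By honesty and (15), $\sum_iw_i\Phi(X_i)\Delta_i^{\top}$ has mean zero and second moment at most $C/k$. By (5), its forest average is $O_p(N^{-1/2})$. Replacing $\hat P$ by $P_n$ in $\Xi$ thus causes an error $o_p(N^{-1/2})$. Passing next to $B=\infty$ causes an error with variance at most $C/(kB)=o(1/N)$.

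What remains is a complete U-statistic of order $s$. By the Hoeffding decomposition, its difference from its Hájek projection has variance at most $(s/n)^2$ times that of its kernel. This is at most $Cs^2/(kn^2)=o(1/N)$.

Since $\bar w_j$ does not depend on $Y_j$, the $j$-th summand has conditional mean zero given $(X_i,Y_i)$ for $j\ne i$. Computing the projection therefore gives
$$
\Xi=\frac1n\sum_i\omega(X_i)P_n(X_i)\Delta_i+o_p(N^{-1/2}). \tag{16}
$$

Put $\sigma_n^2=n^{-1}\int\omega^2P_n^2\,d\mu$. Since $\omega\le s/k$, we have $\sigma_n^2\le C/N$. By (15) and Cauchy–Schwarz, a ball of radius $Ch_n$ about $x$ contributes at least $1/2$ to $\int\omega P_n\,d\mu=1$. Another application of Cauchy–Schwarz gives $\sigma_n^2\ge c/(nh_n^p)$. Hence $\sigma_n^2\asymp1/N$.

The covariance of the sum in (16) differs from $\sigma_n^2\Sigma(x)$ by at most
$$CN^{-1}\int P_n^2\,\|\Sigma(u)-\Sigma(x)\|\,d\nu=o(1/N),$$
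by (15) and the continuity of the bounded function $\Sigma$ at $x$. The fourth moments of the summands total at most $CN^{-3}\int P_n^4\,d\nu=o(\sigma_n^4)$. Lyapunov's theorem gives $\Xi/\sigma_n\to\mathcal N(0,\Sigma(x))$ in distribution.

*Step 3: the normalizer.* Condition on $X_1$. The conditional mean of $\bar w_1$ given the data is $s/n$ times a U-statistic of order $s-1$ in the other observations. Its kernel has second moment at most $(n/s)E(w_1^2\mid X_1)$. The variance of this U-statistic is at most $(s-1)/(n-1)$ times that of its kernel, so
$$\operatorname{Var}(\bar w_1\mid X_1)\le(1/B+s^2/n^2)\,E(w_1^2\mid X_1).$$
Consequently,
$$
E\sum_i\{\bar w_i-\omega(X_i)/n\}^2\|\Phi(X_i)\|^2\le(1/B+s^2/n^2)\,C/k=o(1/N).
$$
Also $E\sum_i\omega(X_i)^2\|\Phi(X_i)\|^2/n^2\le C/N$. By Step 1, the vectors $(\bar w_i\hat P(X_i))_i$ and $(\omega(X_i)P_n(X_i)/n)_i$ are therefore at Euclidean distance $o_p(N^{-1/2})$. The squared norm of the second vector has mean $\sigma_n^2$ and variance $O(N^{-3})$. Thus $\hat\sigma/\sigma_n\to1$ in probability.

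*Step 4: the minimizer.* Theorem 3 gives $\varphi(\hat m_\ell)=O_p(N^{-1/2})$. Fix $R>0$ and let $\delta=RN^{-1/2}$. Define $\tilde g_v=g_{\varphi^{-1}(v)}-v^{\top}\dot g$ on $\Omega_0$, and $\tilde g_v=0$ elsewhere.

By (B5), $\tilde g_0=0$ and $|\tilde g_v-\tilde g_{v'}|\le C\delta\|v-v'\|$ for $\|v\|,\|v'\|\le\delta$. Dudley's inequality gives $\Gamma(\{\tilde g_v:\|v\|\le\delta\})\le C\delta^2$. By Lemma 2, these remainders contribute $O_p(N^{-3/2})$ to (12). The middle term of (12) is $O_p(h_n^\gamma\delta)=o_p(1/N)$. Hence, uniformly over $\|v\|\le\delta$,
$$
\hat R(\varphi^{-1}(v))-\hat R(m)=\tfrac12v^{\top}Wv+v^{\top}\Xi+o_p(1/N).
$$

The matrix $W$ is positive definite by (B2). Both $\varphi(\hat m_\ell)$ and $-W^{-1}\Xi$ are $O_p(N^{-1/2})$. Comparing the criterion at these two points gives
$$\varphi(\hat m_\ell)=-W^{-1}\Xi+o_p(N^{-1/2}).$$
Steps 2 and 3 complete the proof. ∎
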